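\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Rearrangement inequalities for many matrices]{Rearrangement Inequalities for Any Number of Real $2\times 2$ Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In which order should positive semidefinite matrices be multiplied if the spectral norm of the product is to be as large as possible? Alaifari, Cheng, Pierce and Steinerberger showed that for $m$ copies of one $2\times 2$ matrix $A$ and $n$ copies of another, $B$, the answer is $A^mB^n$. We answer the question for any number of real $2\times2$ positive semidefinite matrices: put equal factors together, arrange them cyclically by the direction of their leading eigenvectors, and take the best of the cyclic shifts. For the same class of matrices we extend the Ando--Hiai--Okubo trace inequality and the Cordes--Furuta inequality to any number of factors. In contrast, for three complex $2\times 2$ positive semidefinite matrices, $\|ABCB\|$ can exceed the norm of the product of $A$, $B^2$, $C$ in each of the six orders. With Drury's counterexamples in dimension three, this determines the dimensions, fields and numbers of letters for which it is always optimal to put equal factors together.
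\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.}
Let $A_1,\dots,A_k$ be positive semidefinite matrices of the same size and let $m_1,\dots,m_k>0$. A \emph{word} with total exponents $m_1,\dots,m_k$ is a product
\[
W=A_{i_1}^{s_1}A_{i_2}^{s_2}\cdots A_{i_n}^{s_n},
\]
where the $s_l$ are positive real numbers and the exponents of the letter $A_i$ add up to $m_i$. Which of these words has the largest operator norm $\|W\|$?

For two letters of size $2\times 2$ and integer exponents, Alaifari, Cheng, Pierce and Steinerberger \cite{acps} proved the rearrangement inequality
\begin{equation}\label{two}
\|W\|\le \|A_1^{m_1}A_2^{m_2}\|.
\end{equation}
With more letters there are two things to decide. The first is whether equal letters should still be kept together, that is, whether
\begin{equation}\label{group}
\|W\|\le \max_{\sigma}\ \bigl\|A_{\sigma(1)}^{m_{\sigma(1)}}A_{\sigma(2)}^{m_{\sigma(2)}}\cdots A_{\sigma(k)}^{m_{\sigma(k)}}\bigr\|,
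\end{equation}
the maximum being over all permutations. The second is which permutation is best. This issue does not arise in \eqref{two}, where the two orders give adjoint matrices. We settle both for real $2\times2$ matrices, and we find all other cases in which \eqref{group} is always true.

A physical picture may be helpful. A real $2\times 2$ positive semidefinite contraction describes an imperfect linear polarizer, and $\|W\|^2$ is the largest fraction of light that can pass through a stack of them. One expects that it is best to turn the direction of polarization gradually. However, a weak polarizer does not align the light with its own axis, so every layer interacts with all the others, and it is not clear that the strengths of the layers can be ignored when they are sorted. We will see that the strengths affect only the choice of the first layer.

\subsection{Known results.} The following results are the closest to our question.

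\begin{itemize}
\item \textbf{Norms of words in two letters.} Drury \cite{drury} characterized the words for which \eqref{two} holds in every dimension. The other words, among them $AABABB$, have $3\times 3$ counterexamples. There are none of size $2\times 2$ \cite{acps}.

\item \textbf{Ando--Hiai--Okubo inequality} (\cite{aho}, 2000). Every word in two positive semidefinite $2\times2$ matrices satisfies
\[ \tr W\le \tr (A_1^{m_1}A_2^{m_2}).\]
This is the main ingredient in the proof of \eqref{two}. It fails for $3\times3$ matrices; see Plevnik \cite{plevnik} and Carlen and Lieb \cite{cl}.

\item \textbf{Cordes--Furuta inequality} (\cite{cordes}, 1987; \cite{furuta}, 1989). For positive semidefinite $A,B$, the quantity $\|A^sB^s\|^{1/s}$ is nondecreasing in $s>0$. Sutter, Berta and Tomamichel \cite{sbt} extended this, and the Golden--Thompson inequality, to many matrices of any size. Their upper bounds are averages over products of complex powers.

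\item \textbf{Rank one letters.} Recht and R\'e \cite{rr} give an example, which they attribute to Harrow, of real $2\times 2$ matrices of rank one with equally spaced axes. The product in angular order is exponentially larger than the corresponding power of the arithmetic mean.

\item \textbf{Triangular letters.} Kawase, Makino and Seimi \cite{kawase} and Kubo, Makino and Sakamoto \cite{kubo} found the best order in which to compose increasing affine maps of the line. As formulated in \cite{kubo}, it is a cyclic order by a certain angle. The result extends to the optimization of a bilinear form $y^TM_{\sigma(1)}\cdots M_{\sigma(k)}x$ for simultaneously triangularizable $2\times2$ matrices with nonnegative determinants, while without triangularizability that problem is NP-hard \cite{kubo}. Our answer has a similar shape, but symmetric matrices are simultaneously triangularizable only if they commute.
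\end{itemize}

\subsection{Statement of results.}
The \emph{axis} of a real symmetric $2\times2$ matrix is the eigenline of its larger eigenvalue; for a multiple of the identity any line may be chosen. We say that $A_1,\dots,A_k$ are \emph{sorted} if their axes have angles
\[
\varphi_1\le\varphi_2\le\dots\le\varphi_k<\varphi_1+\pi .
\]
This can always be arranged by relabeling. For $1\le j\le k$ and $s>0$ put
\[
S_j(s)=A_j^{sm_j}\cdots A_k^{sm_k}A_1^{sm_1}\cdots A_{j-1}^{sm_{j-1}},\qquad S_j=S_j(1).
\]
We call the family \emph{nondegenerate} if the matrices are positive definite, none is a multiple of the identity, their axes are distinct, and they do not all commute.

\begin{theorem}[Rearrangement Inequality, any number of letters]\label{thm1}
Let $A_1,\dots,A_k$ be sorted real symmetric positive semidefinite $2\times2$ matrices. Every word $W$ with total exponents $m_1,\dots,m_k$ satisfies
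\[
\|W\|\le\max_{1\le j\le k}\|S_j\|.
\]
If $\varphi_k-\varphi_1\le\pi/2$, the maximum is attained at $j=1$. For a nondegenerate family, equality is possible only if $W$, with adjacent powers of the same letter merged, is one of the words $S_j$ read forwards or backwards.
\end{theorem}

The condition $\varphi_k-\varphi_1\le\pi/2$ can be arranged whenever the matrices have nonnegative entries. It can also be arranged whenever $k=2$, so the theorem contains \eqref{two}. In general the best $j$ depends on the matrices: for projections of rank one, one cuts the cycle at the largest gap between consecutive axes. A best order can be found by sorting and then performing $O(k)$ matrix multiplications. Since all the words have the same determinant, it is also a best order for every unitarily invariant norm.

As in \cite{acps}, the norm inequality comes from a trace inequality.

\begin{theorem}[Trace Inequality, any number of letters]\label{thm2}
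Let $A_1,\dots,A_k$ be sorted real symmetric positive semidefinite $2\times2$ matrices. Every word $W$ with total exponents $m_1,\dots,m_k$ satisfies
\[
\min\bigl\{\tr S_1,\,-2\sqrt{\det S_1}\bigr\}\le\tr W\le\max_{1\le j\le k}\tr\bigl(S_j(\tfrac12)^TS_j(\tfrac12)\bigr).
\]
If $\varphi_k-\varphi_1\le\pi/2$, the maximum is attained at $j=1$.
\end{theorem}

The upper bound is sharp for every family, being itself the trace of a word with the prescribed total exponents. For $k=2$ it is the inequality of Ando, Hiai and Okubo, which our proof does not use. The lower bound is sharp whenever $\tr S_1\le-2\sqrt{\det S_1}$. By the Lie product formula, the upper bound also gives a Golden--Thompson inequality for many matrices. For instance, any three real symmetric $2\times2$ matrices can be labeled so that
\[
\tr e^{H_1+H_2+H_3}\le\tr\bigl(e^{H_1}e^{H_2/2}e^{H_3}e^{H_2/2}\bigr).
\]
The description of the extremal words also leads to an extension of the Cordes--Furuta inequality.

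\begin{theorem}[Cordes--Furuta Inequality, any number of letters]\label{thm3}
For sorted real symmetric positive semidefinite $2\times2$ matrices $A_1,\dots,A_k$, the function
\[
s\mapsto\max_{1\le j\le k}\|S_j(s)\|^{1/s}
\]
is nondecreasing on $(0,\infty)$.
\end{theorem}

For two letters of size $2\times2$ it makes no difference whether the entries are real or complex. For three letters it does, and even the weaker inequality \eqref{group} fails over $\C$.

\begin{theorem}[When equal letters belong together]\label{thm4}
Let $N,k\ge2$ and let $\mathbb F$ be $\R$ or $\C$. The inequality \eqref{group} holds for all positive semidefinite $N\times N$ matrices $A_1,\dots,A_k$ over $\mathbb F$ and all words $W$ if and only if
\[
N=2\quad\text{and}\quad(\mathbb F=\R\ \text{ or }\ k=2).
\]
The same is true if only integer exponents are allowed.
\end{theorem}

The failure for $N\ge3$ is due to Drury \cite{drury}. We do not know whether, for complex $2\times2$ matrices, the largest norm is always attained by a word with finitely many factors. Nor do we determine the smallest trace in Theorem \ref{thm2} when $\tr S_1>-2\sqrt{\det S_1}$.

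\section{Proof of Theorems 1 and 2}

The idea is to take a word of extremal trace and to watch how the product changes as the word is shifted cyclically. The traceless symmetric part of the product is a point in a plane. It stays outside a certain disk because the trace and determinant do not change, and extremality forces it to move on the boundary of a convex polygon whose edges are labeled by the letters. The edges of a convex polygon appear in the order of their normals, and this is where sorting comes from. It then remains to exclude degenerate and repeated motions.

The framework is that of optimal control. Lemma \ref{polygon} below is an instance of Pontryagin's maximum principle (see \cite{as}), for which we give a direct proof. Motion along the boundary of a convex set is familiar from Busemann's isoperimetric problem \cite{busemann} and from sub-Finsler geodesics, including those on $SL(2)$; see Ardentov, Lokutsievskiy and Sachkov \cite{als}.

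\subsection{Mixed words}\label{setup}
The case $k=1$ is trivial, so let $k\ge2$. Perturbing the eigenvalues and angles, we can approximate any sorted family by nondegenerate sorted families, preserving the condition $\varphi_k-\varphi_1\le\pi/2$ if it holds. All quantities in Theorems \ref{thm1}--\ref{thm3} are continuous in the matrices. We therefore assume that the family is nondegenerate and, by homogeneity, that $\det A_i=1$.

For $x\in\R^2$ let
\[
E(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
These matrices satisfy
\begin{equation}\label{algebra}
E(x)E(y)=\langle x,y\rangle\Id-\langle Jx,y\rangle J,\qquad JE(x)=E(Jx)=-E(x)J.
\end{equation}
With $\nu_i=(\cos2\varphi_i,\sin2\varphi_i)$ we have $A_i^{m_i}=\exp(L_iE(\nu_i))$ for some $L_i>0$. The unit vectors $\nu_1,\dots,\nu_k$ are distinct, are in counterclockwise order, and span $\R^2$. Put
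\[
L=\sum_iL_i,\qquad z=\sum_iL_i\nu_i .
\]

A \emph{mixed word} is a measurable $L$-periodic function $w=(w_1,\dots,w_k)$ on $\R$ with
\[
w_i\ge0,\qquad\sum_iw_i=1,\qquad\int_0^Lw_i\,dt=L_i .
\]
Given $w$, let $\nu(t)=\sum_iw_i(t)\nu_i$ and define $G(t,a)$ by
\[
\partial_tG(t,a)=E(\nu(t))\,G(t,a),\qquad G(a,a)=\Id .
\]
The matrices $M(t)=G(t+L,t)$ have determinant $1$ and satisfy $M(t)=G(t,a)M(a)G(t,a)^{-1}$. We denote their common trace by $\Phi(w)$. An ordinary word $W$, read from right to left, gives a step function $w$ that uses one letter at a time, and then $M(0)=W$. Since $E(\nu)$ is symmetric, reversing $w$ on an interval $[a,b]$ replaces $G(b,a)$ by its transpose.

The mixed words form a convex set that is sequentially compact in the weak-$*$ topology of $L^\infty$. If a bounded sequence of functions $\nu$ converges weak-$*$, the corresponding solutions $G(\cdot,0)$ converge uniformly on $[0,L]$: they are uniformly Lipschitz, and every uniform limit solves the limiting integral equation. Hence $\Phi$ attains its maximum and its minimum.

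\subsection{Three Lemmata}
The first lemma says that mixing the letters evenly does not maximize the trace.

\begin{lemma}\label{gt}
We have $\max\Phi>\tr e^{E(z)}\ge2$.
\end{lemma}

\begin{proof}
For linearly independent $x,y\in\R^2$ the Golden--Thompson inequality is strict:
\begin{equation}\label{strict}
\tr\bigl(e^{E(x)}e^{E(y)}\bigr)>\tr e^{E(x+y)}.
\end{equation}
Indeed, if $\kappa$ is the cosine of the angle between $x$ and $y$, the two sides are
\[
2\cosh|x|\cosh|y|+2\kappa\sinh|x|\sinh|y|\qquad\text{and}\qquad2\cosh\sqrt{|x|^2+|y|^2+2\kappa|x||y|}.
\]
They agree at $\kappa=\pm1$; the first is affine in $\kappa$ and the second is strictly convex.

If $z\ne0$, choose $\nu_i$ not parallel to $z$ and let $x=L_i\nu_i$, $y=z-x$. The left side of \eqref{strict} is the trace of the mixed word consisting of the letter $i$ followed by a constant mixture of the others, and we are done.

If $z=0$, choose independent vectors $x=L_i\nu_i$ and $y=L_j\nu_j$, and let
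\[
V=e^{-E(x+y)/2}e^{E(y)/2}e^{E(x)/2}.
\]
Then $V^TV$ is the product of a mixed word, the factor $e^{-E(x+y)}$ being a constant mixture of the remaining letters. If $V$ were orthogonal, then $e^{E(x+y)/2}V$ and $e^{E(x+y)/2}$ would have the same Hilbert--Schmidt norm, contrary to \eqref{strict}. Since $\det V=1$, it follows that $\tr V^TV>2$.
\end{proof}

Call $w$ \emph{extremal} if it maximizes $\Phi$, in which case we set $\ep=1$, or if it minimizes $\Phi$ and $\Phi(w)<-2$, in which case we set $\ep=-1$. For extremal $w$ we write
\[
\ep M(t)=c\,\Id+E(p(t))-h(t)J .
\]
Here $p(t)\in\R^2$ and $h(t)\in\R$ are Lipschitz and $L$-periodic, and $c$ is constant. By Lemma \ref{gt}, $c>1$ in both cases. Let $R=\sqrt{c^2-1}$, so that $\rho=c+R>1$ is the larger eigenvalue of $\ep M(t)$. From $\dot M=E(\nu)M-ME(\nu)$, the identities \eqref{algebra} and $\det M=1$ we obtain
\begin{equation}\label{ode}
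\dot p=2hJ\nu,\qquad\dot h=2\langle J\nu,p\rangle,\qquad|p|^2=R^2+h^2 .
\end{equation}
Thus $p$ avoids the open disk $D=\{x:|x|<R\}$, and it lies on $\partial D$ exactly when $h=0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so
\begin{equation}\label{parallel}
\nu(t)\text{ is a multiple of }p(t)\quad\text{for almost every $t$ with }h(t)=0 .
\end{equation}

\begin{lemma}\label{polygon}
If $w$ is extremal, there are real numbers $\lambda_1,\dots,\lambda_k$ such that $p(t)$ lies for all $t$ on the boundary of
\[
K=\{x\in\R^2:\langle x,\nu_i\rangle\le\lambda_i\text{ for all }i\},
\]
and $\langle p(t),\nu_i\rangle=\lambda_i$ for almost every $t$ with $w_i(t)>0$.
\end{lemma}

\begin{proof}
If $\nu$ is replaced by $\nu+\delta\zeta$ with $\zeta$ bounded and periodic, Duhamel's formula gives
\begin{equation}\label{variation}
\frac{d}{d\delta}\Big|_{\delta=0}\ep\tr M=\int_0^L\tr\bigl(\ep M(t)E(\zeta(t))\bigr)\,dt=2\int_0^L\langle p,\zeta\rangle\,dt .
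\end{equation}
Since the mixed words form a convex set, $w$ maximizes among them the linear functional
\[
I(\tilde w)=\int_0^L\sum_i\tilde w_i\,\langle p,\nu_i\rangle\,dt,
\]
in which $p$ is held fixed. Let $\Delta\subset\R^k$ be the standard simplex. For $b\in L\Delta$, let $\psi(b)$ be the supremum of $I$ over the measurable functions $\tilde w:[0,L]\to\Delta$ with integral $b$. The function $\psi$ is finite and concave, so it has a supergradient $(\lambda_1,\dots,\lambda_k)$ at the relative interior point $(L_1,\dots,L_k)$. Consequently $w$ maximizes $\int_0^L\sum_i\tilde w_if_i\,dt$ among all $\Delta$-valued functions, where $f_i=\langle p,\nu_i\rangle-\lambda_i$. This means that for almost every $t$, the inequality $w_i(t)>0$ implies $f_i(t)=f(t):=\max_jf_j(t)$.

The function $f$ is Lipschitz. At almost every $t$, and for each $i$ with $w_i(t)>0$, the function $f-f_i$ is differentiable and has a minimum, so that $\dot f=\dot f_i$. Averaging with the weights $w_i(t)$ gives
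\[
\dot f=\langle\dot p,\nu\rangle=2h\langle J\nu,\nu\rangle=0 .
\]
So $f$ is constant. Adding this constant to every $\lambda_i$ makes $f\equiv0$, which is the claim.
\end{proof}

Since $\lambda_i-\langle x,\nu_i\rangle\ge\dist(x,\partial K)$ for $x\in K$, the lemma shows that for almost every $t$,
\begin{equation}\label{normal}
\langle p(t)-x,\nu(t)\rangle\ge\dist(x,\partial K)\qquad\text{for all }x\in K .
\end{equation}

The third lemma recovers the eigenvalue $\rho$ from the motion of $p$. For a nonzero vector $u$ with polar angle $\alpha$ let $\hat u=(\cos2\alpha,\sin2\alpha)$, so that $\langle u,E(x)u\rangle=\langle x,\hat u\rangle|u|^2$.

\begin{lemma}\label{eigen}
Let $w$ be extremal, let $u(0)$ be an eigenvector of $\ep M(0)$ for the eigenvalue $\rho$, and let $u(t)=G(t,0)u(0)$. Then
\begin{equation}\label{logrho}
\hat u=\frac{Rp-hJp}{|p|^2}\qquad\text{and}\qquad\log\rho=R\int_0^L\frac{\langle p,\nu\rangle}{|p|^2}\,dt .
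\end{equation}
\end{lemma}

\begin{proof}
For all $t$ we have $(E(p)-hJ)u=Ru$ and, after multiplying by $J$, also $(E(Jp)+h\,\Id)u=RJu$. Taking inner products with $u$ gives $\langle p,\hat u\rangle=R$ and $\langle Jp,\hat u\rangle=-h$, which is the first formula.

Let $v(0)$ be an eigenvector of $\ep M(0)^T$ for $\rho$ and let $v(t)=(G(t,0)^T)^{-1}v(0)$. Then $v(t)$ is an eigenvector of $\ep M(t)^T$ for $\rho$, and the same computation gives $\hat v=(Rp+hJp)/|p|^2$. As $\dot u=E(\nu)u$ and $\dot v=-E(\nu)v$,
\[
\frac{d}{dt}\log\frac{|u|}{|v|}=\langle\nu,\hat u+\hat v\rangle=\frac{2R\langle p,\nu\rangle}{|p|^2}.
\]
Over one period $|u|$ is multiplied by $\rho$ and $|v|$ by $\rho^{-1}$. Integration gives the second formula.
\end{proof}

\subsection{The polygon and the disk}
Throughout this subsection and the next, $w$ is extremal.

\begin{lemma}\label{line}
The curve $p$ is not contained in a line. In particular $h\not\equiv0$, and $K$ has nonempty interior.
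\end{lemma}

\begin{proof}
Suppose that $p$ stays on a line with unit normal $\xi$. By \eqref{ode}, $\nu$ is a multiple of $\xi$ almost everywhere on $\{h\ne0\}$. If $h$ had no zero, then $M(0)$ would be the exponential of a multiple of $E(\xi)$ and hence symmetric, contradicting $h(0)\neq0$. So after a shift of time we may assume $h(0)=0$. The range of $p$ is a point or a segment, and it avoids $D$, so it meets $\partial D$ in a single point $q$. Thus $M$ has the same value at all zeros of $h$, and by \eqref{parallel}, $\nu$ is a multiple of $q$ almost everywhere on $\{h=0\}$.

Let $(a,b)\subset(0,L)$ be a component of $\{h\ne0\}$ and write $\int_a^b\nu\,dt=s\xi$. The matrix
\[
G(b,a)=(\cosh s)\,\Id+(\sinh s)E(\xi)
\]
commutes with $M(a)$, because $M(b)=M(a)$. If $s\ne0$, then $E(\xi)$ commutes with $M(a)$ and $M$ is constant on $[a,b]$, which is false. So $s=0$, and replacing $\nu$ by $0$ on $(a,b)$ changes neither $G(L,0)$ nor $\int_0^L\nu\,dt=z$. We do this for one component after another and pass to the limit. What remains is a multiple of $q$ almost everywhere, so $M(0)=e^{E(z)}$. This contradicts Lemma \ref{gt} if $\ep=1$, and it contradicts $\Phi(w)<-2$ if $\ep=-1$.
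\end{proof}

So $K$ is a convex polygon, possibly unbounded. Each edge has one of the $\nu_i$ as its outer unit normal, and we label it by the letter $i$. As we go counterclockwise along $\partial K$, the normal turns counterclockwise by less than $\pi$ at each vertex. The labels are therefore distinct and appear in the cyclic order $1,\dots,k$, possibly with omissions.

Let $x_0$ be an interior point of $K$. By \eqref{normal} we have $\langle p-x_0,\nu\rangle>0$, and in particular $\nu\ne0$, almost everywhere. The polar angle of $p-x_0$ has derivative
\[
\frac{2h\,\langle p-x_0,\nu\rangle}{|p-x_0|^2}.
\]
Hence $p$ moves strictly counterclockwise on $\partial K$ while $h>0$, and strictly clockwise while $h<0$. In the relative interior of an edge only one of the inequalities defining $K$ is an equality. There, by Lemma \ref{polygon}, $w$ uses only the label of the edge, $\nu$ is the outer unit normal, and the speed of $p$ is $2|h|=2\sqrt{|p|^2-R^2}$. Thus, while $h\neq0$, the point $p$ spells an ordinary word. This word, including its exponents, depends only on the arc traversed and the direction of travel.

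\begin{lemma}\label{meets}
The polygon $K$ meets the open disk $D$.
\end{lemma}

\begin{proof}
Suppose not. We show that the integral in \eqref{logrho} is at most $0$, which contradicts $\rho>1$.

By convexity, $K\cap\overline D$ is empty or a single point $q$. In the second case $q$ is the point of $K$ nearest to the origin, so $\langle q-x_0,q\rangle<0$. Almost everywhere on $\{h=0\}$ we have $p=q$ and $\nu=\mu q$ for some real $\mu$, and \eqref{normal} forces $\mu<0$. So the set $\{h=0\}$ makes a nonpositive contribution.

On each component of $\{h\ne0\}$ in $\R/L\Z$, the point $p$ moves strictly monotonically and returns to where it started. Hence $K$ is bounded and $p$ makes a whole number of circuits of $\partial K$. Let $\theta$ be the polar angle about the origin, which lies outside $K$, and let the ray with angle $\theta$ meet $K$ between the radii $r_-(\theta)\le r_+(\theta)$. With $\partial K$ oriented counterclockwise we have $\langle x,\nu\rangle\,|dx|=|x|^2\,d\theta$. Since $dt=|dx|/(2|h|)$, a circuit in either direction contributes
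\[
\frac R2\oint_{\partial K}\frac{d\theta}{\sqrt{|x|^2-R^2}}
=\frac R2\int\Biggl(\frac1{\sqrt{r_+^2-R^2}}-\frac1{\sqrt{r_-^2-R^2}}\Biggr)d\theta\le0
\]
to $\log\rho$. These integrals converge absolutely, because they come from integrating a bounded function over a finite time.
\end{proof}

\subsection{The two possible motions}
The point $p$ now either swings back and forth along an arc with both ends on $\partial D$, or circles around $D$. We show that in one period it does so exactly once.

\begin{lemma}\label{swing}
If $h$ has a zero, then $\ep=1$ and, up to a shift of time, $w$ is the word $S_j(\frac12)^TS_j(\frac12)$ for some $j$. If $\varphi_k-\varphi_1\le\pi/2$, we can take $j=1$. In one period, $p$ travels once in each direction along an arc $\gamma\subset\partial K\setminus\overline D$ with two distinct ends on $\partial D$.
\end{lemma}

\begin{proof}
By Lemmas \ref{line} and \ref{meets} we may choose the interior point $x_0$ of $K$ in $D$. Take a component of $\{h\ne0\}$. During this bounded time interval, $p$ traverses a component $\gamma$ of $\partial K\setminus\overline D$ from one end to the other.

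Let $q\in\partial D$ be an end of $\gamma$, and let $d$ be the unit direction in which $\gamma$ leaves $q$. Clearly $\langle d,q\rangle\ge0$. If $\langle d,q\rangle=0$, then at $p=q+sd$ we would have $|h|=s$ and $|\dot s|=2s$, so that $p$ could neither leave nor reach $q$ in finite time. Let $d'$ be the other direction in which $\partial K$ leaves $q$. Either $d'=-d$, or $q$ is a vertex and $x_0-q$ is a positive combination of $d$ and $d'$. As $\langle x_0-q,q\rangle<0$, we find in both cases that
\begin{equation}\label{cross}
\langle d,q\rangle>0>\langle d',q\rangle .
\end{equation}
So beyond each end of $\gamma$ the boundary of $K$ enters $D$. It follows that the two ends are distinct and that $p$ never leaves $\overline\gamma$.

At almost every time with $p=q$, the vector $\nu$ is a nonzero multiple of $q$ by \eqref{parallel}, and it satisfies $\langle\nu,d\rangle\le0$ and $\langle\nu,d'\rangle\le0$ by \eqref{normal}. This is incompatible with \eqref{cross}, so $\{h=0\}$ has measure zero. Every component of $\{h\ne0\}$ is a complete traversal of $\gamma$, and all traversals take the same time. A period therefore consists of an even number $2r$ of traversals in alternating directions. Let one of them begin at time $0$ and spell the word $V$. Then $w$ is the word
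\[
M(0)=P^r,\qquad P=V^TV .
\]
Its trace is positive, so $\ep=1$.

Let $i$ be the first letter used after time $0$, and write $E_i=E(\nu_i)$. At the end $q=p(0)$ we have $d=\pm J\nu_i$, so $q$ is not parallel to $\nu_i$ by \eqref{cross}. Hence $M(0)=c\,\Id+E(q)$ does not commute with $E_i$. In an orthonormal basis in which $E_i=\diag(1,-1)$, neither $P$ nor $V$ is diagonal. We use this basis for two comparisons.

Suppose that $r\ge2$, and let $Q=P^{r-1}$. Since $P$ has two distinct positive eigenvalues, $Q=\alpha\,\Id+\beta P$ with $\beta>0$, and so $P_{12}Q_{12}>0$. The word $P$ begins and ends with the letter $i$. For small $|s|$, the product $e^{sE_i}Pe^{-sE_i}Q$ is thus a word with the prescribed total exponents. Its trace is
\[
P_{11}Q_{11}+P_{22}Q_{22}+2\cosh(2s)\,P_{12}Q_{12},
\]
which has a strict minimum at $s=0$. This contradicts maximality, so $r=1$.

A letter can occupy two separate blocks of $V$ only if $\gamma$ begins and ends on the same edge, that is, only if $V$ begins and ends with the letter $i$. In that case $V_s=e^{sE_i}Ve^{-sE_i}$ is, for small $|s|$, a word with the same total exponents as $V$. But
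\[
\tr V_s^TV_s=V_{11}^2+V_{22}^2+e^{4s}V_{12}^2+e^{-4s}V_{21}^2
\]
is strictly convex in $s$, which again contradicts maximality.

Every letter occurs in $V$, since all $L_i$ are positive. So each occurs in exactly one block, and the labels along $\gamma$, read counterclockwise, are $j,\dots,k,1,\dots,j-1$ for some $j$. Thus $V$ is $S_j(\frac12)$ or its reverse, and the two possibilities for $V^TV$ differ by a shift of time. Finally, if $\varphi_k-\varphi_1\le\pi/2$, the counterclockwise angle from $\nu_k$ to $\nu_1$ is at least $\pi$. The edge labeled $k$ then cannot be followed by the edge labeled $1$, and so $j=1$.
\end{proof}

For the second motion we adapt a standard way of showing that a geodesic has ceased to be optimal, which is to produce a second competitor with the same endpoints.

\begin{lemma}\label{circle}
If $h$ has no zero, then $\ep=-1$ and $\Phi(w)=\tr S_1$.
\end{lemma}

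\begin{proof}
The point $p$ moves strictly monotonically and periodically. So $K$ is bounded and $p$ makes $r\ge1$ circuits of $\partial K$ per period, each taking time $L/r$. Every letter labels an edge, since all $L_i$ are positive, and $k\ge3$. The word $w$ has $rk$ changes of letter per period. With indices modulo $k$, they are all of the form $i\to i+1$ if $h>0$, and all of the form $i\to i-1$ if $h<0$.

Shift time so that there is no change of letter at $t=0$, and let $Y=G(L/r,0)$. Then $M(0)=Y^r$, and $Y$ is conjugate to $S_1(1/r)$ or to its transpose. As $\partial K$ does not meet $\overline D$, Lemma \ref{meets} gives $D\subset K$. Hence $p$ winds once around the origin in each circuit. By Lemma \ref{eigen}, the vector $\hat u$ has period $L/r$ and satisfies $\langle p,\hat u\rangle>0$, so it too winds once. This means that $u$ turns through the angle $\pm\pi$, and so $Yu(0)=-\rho^{1/r}u(0)$. In particular $\tr Y<-2$. If $r=1$, the lemma follows.

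Suppose that $r\ge2$. For a matrix $X$ let $\tau(X)=X_{12}-X_{21}$. We have $\tau(Y)\ne0$, because $Y^r=M(0)$ is not symmetric. By the Cayley--Hamilton theorem,
\[
\tau(Y^2)=(\tr Y)\,\tau(Y),
\]
which has the opposite sign. So $G(t_0,0)$ is symmetric for some $t_0\in(L/r,2L/r)$. Let $\tilde w$ be the periodic word obtained by reversing $w$ on $[0,t_0]$ and leaving it unchanged on $[t_0,L]$. Then $\tilde M(0)=M(0)$. Thus $\tilde w$ is also extremal, and $\tilde h(0)=h(0)$.

Every change of letter in $w$, except possibly one at $t_0$, gives a change of letter in $\tilde w$. So $\tilde w$ has at least $rk-1\ge2k-1$ changes per period. The words in Lemma \ref{swing} have only $2k-2$, and therefore $\tilde h$ has no zero. It then has the same sign as $h$, and the first paragraph, applied to $\tilde w$, shows that all its changes of letter go in the same cyclic direction as those of $w$. But the changes in $(0,t_0)$ go in the opposite direction. Since $k\ge3$, this is a contradiction.
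\end{proof}

\subsection{Conclusion of the proof}
Let $w$ maximize $\Phi$. By Lemma \ref{circle} the function $h$ has a zero, so by Lemma \ref{swing}, $w$ is a shift of some $S_j(\frac12)^TS_j(\frac12)$, with $j=1$ if $\varphi_k-\varphi_1\le\pi/2$. This proves the upper bound in Theorem \ref{thm2}. If $\min\Phi<-2$, let $w$ be a minimizer. By Lemma \ref{swing} the function $h$ has no zero, so by Lemma \ref{circle}, $\min\Phi=\tr S_1$. This proves the lower bound.

To pass from traces to norms we use the determinant, as in \cite{acps}. The word $W^TW$ has total exponents $2m_1,\dots,2m_k$, so Theorem \ref{thm2} gives
\[
\tr W^TW\le\max_j\tr S_j^TS_j,
\]
with the maximum at $j=1$ if $\varphi_k-\varphi_1\le\pi/2$. A real $2\times2$ matrix $X$ of determinant $1$ satisfies $\|X\|\ge1$ and $\tr X^TX=\|X\|^2+\|X\|^{-2}$, and this expression is strictly increasing in $\|X\|$. The inequalities in Theorem \ref{thm1} follow.

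If equality holds for a nondegenerate family, then $W^TW$ is a maximizer, and hence a cyclic shift of some $S_j^TS_j$. If $W$ has $n$ blocks, then $W^TW$ has $2n-2$ changes of letter per period, so $n=k$. Moreover, letters that are neighbors in $W$ are neighbors in $S_j$. Thus $W$ is $S_j$ or its reverse. \qed

\section{Proof of Theorem 3}
As in \S\ref{setup}, we assume that the family is nondegenerate and that $\det A_i=1$. The function $g(s)=\max_j\|S_j(s)\|^{1/s}$ is continuous. It is enough to show, for each $s_0$, that $g(s)>g(s_0)$ for all $s$ slightly larger than $s_0$, since the maximum of $g$ on any compact interval must then be at the right endpoint. After rescaling the $m_i$ we may take $s_0=\frac12$.

Let $w$ be a maximizer, given by the word $S_j(\frac12)^TS_j(\frac12)$. Replacing $\nu$ by $\eta\nu$, with $\eta>0$, produces the matrix $S_j(\eta/2)^TS_j(\eta/2)$. Its larger eigenvalue $\rho(\eta)$ satisfies $\rho(\eta)^{1/\eta}\le g(\eta/2)$, with equality at $\eta=1$. Its trace is $2\cosh\log\rho(\eta)$, and $\sinh\log\rho(1)=R$. By \eqref{variation} with $\zeta=\nu$, and by \eqref{logrho},
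\[
\frac d{d\eta}\Big|_{\eta=1}\frac{\log\rho(\eta)}\eta
=\frac1R\int_0^L\langle p,\nu\rangle\,dt-R\int_0^L\frac{\langle p,\nu\rangle}{|p|^2}\,dt
=\frac1R\int_0^L\frac{h^2\langle p,\nu\rangle}{|p|^2}\,dt .
\]
According to Lemma \ref{swing}, $p$ traverses the arc $\gamma$ twice, with speed $2|h|$. The last integral is therefore the outward flux through $\gamma$ of the vector field
\[
F(x)=\sqrt{|x|^2-R^2}\ \frac{x}{|x|^2}\quad\text{for }|x|>R,\qquad F(x)=0\quad\text{for }|x|\le R .
\]
The chord joining the ends of $\gamma$ lies in $\overline D$, where $F$ vanishes. Together with $\gamma$ it bounds a convex polygon $\Omega\subset K$, and $\Omega\setminus\overline D$ has positive area. The field $F$ is continuous and has locally integrable weak derivatives. By the divergence theorem, the flux equals
\[
\int_\Omega\operatorname{div}F\,dx=\int_{\Omega\setminus\overline D}\frac{dx}{\sqrt{|x|^2-R^2}}>0 .
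\]
Hence $g(\eta/2)\ge\rho(\eta)^{1/\eta}>g(1/2)$ for $\eta$ slightly larger than $1$. \qed

\section{Proof of Theorem 4}
For $N=2$ and $\mathbb F=\R$, the inequality \eqref{group} follows from Theorem \ref{thm1}. Two Hermitian $2\times2$ matrices can be made real by a common unitary conjugation: diagonalize the first, and then conjugate by a diagonal unitary matrix. This covers $N=k=2$ and $\mathbb F=\C$.

A counterexample remains one if we add letters equal to the identity, or enlarge the matrices by zero rows and columns. So two examples with integer exponents will finish the proof.

\subsection{Three complex letters}
Let $A=aa^*/18$ be the orthogonal projection onto the span of $a$, where
\[
a=\begin{pmatrix}1\\-1+4i\end{pmatrix},\qquad\text{and let}\qquad
B=\begin{pmatrix}3&0\\0&2\end{pmatrix},\qquad C=\begin{pmatrix}19&1\\1&17\end{pmatrix}.
\]
For any matrices $X,Y$ we have $\|XAY\|=|Xa|\,|Y^*a|/18$. We compute
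\begin{gather*}
B^2a=\begin{pmatrix}9\\-4+16i\end{pmatrix},\qquad Ca=\begin{pmatrix}18+4i\\-16+68i\end{pmatrix},\\
BCBa=\begin{pmatrix}165+24i\\-62+272i\end{pmatrix},\quad
B^2Ca=\begin{pmatrix}162+36i\\-64+272i\end{pmatrix},\quad
CB^2a=\begin{pmatrix}167+16i\\-59+272i\end{pmatrix}.
\end{gather*}
Since $|a|^2=18$, this gives $18\,\|ABCB\|^2=105629$, while
\[
18\,\|ACB^2\|^2=105620,\qquad18\,\|AB^2C\|^2=105610,\qquad18\,\|B^2AC\|^2=102370 .
\]
The other three orderings of $A$, $B^2$, $C$ are the adjoints of these. So \eqref{group} fails for $W=ABCB$.

\subsection{Two real letters in dimension three}
The word $AABABB$ is one of those for which Drury \cite{drury} disproved \eqref{two}. We include a short verification. Let
\[
x=\tfrac1{\sqrt2}(0,1,1)^T,\qquad y=\tfrac1{\sqrt3}(1,1,-1)^T,\qquad A=\diag(1,\delta,0),\qquad B=xx^T+\delta\,yy^T .
\]
The vectors $x,y$ are orthonormal and the first coordinate of $x$ vanishes, so
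\[
\|B^3A^3\|=\|A^3B^3\|=O(\delta^3)\qquad\text{as }\delta\to0^+ .
\]
On the other hand, the first coordinate of $A^2BAB^2x$ is $\delta^2/(3\sqrt2)$. Hence \eqref{group} fails for small $\delta>0$. \qed

\end{document}
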